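# A Short Proof for Intermediate Dataset Storage in a Linear Dataflow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each dataset produced by a cloud dataflow can be kept, at a storage cost, or deleted and recomputed when it is needed. The intermediate dataset storage (IDS) problem is to make these choices at minimum total cost. Cheng, Zhu and Zhu proved that a pipeline of $n$ datasets can be solved exactly in $O(n^3)$ time and $O(n^2)$ space, with unit-cost arithmetic. We derive their theorem from a single two-case identity, without a search tree, an auxiliary graph or a decomposition into segments. In the same model, the proof gives $O(n^2)$ time and $O(n)$ space. These bounds are known, and the contribution is the proof.

## 1 Introduction

A dataflow in the cloud pays for both storage and computation. Deleting a dataset saves storage, but a later request for it reruns every task since the last stored dataset. The choices for different datasets therefore interact, and the IDS problem asks for their cheapest combination.

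For pipelines, Yuan *et al.* [1] gave an $O(n^4)$ algorithm by a reduction to shortest paths; see also [2, Sect. 4.2]. Cheng, Zhu and Zhu [3] obtained $O(n^3)$ time and $O(n^2)$ space by pruning a binary tree of strategies, and their journal paper [4] reports $O(n^2)$ time. With nonnegative costs, the problem is also a case of the lot-sizing problem of Wagner and Whitin [5]: demands are one, storage costs are setup costs, and computation costs are holding costs. That problem can even be solved in linear time, by a more involved geometric method [6].

The simplest earlier proof that we know is the segment argument underlying [1,2,5]. (We have not been able to examine the proofs in [4].) It has four steps:

1. Encode a strategy as a sequence of segments between stored datasets, that is, as a path to an artificial terminal.
2. Give each segment a weight, a double sum of task costs plus a storage cost, and check that the weights add up to the objective.
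3. Optimize over the sequences, by a shortest-path algorithm or by minimizing over the last segment.
4. Simplify the double sums or share work between them, since direct evaluation takes $O(n^4)$ time.

This paper replaces these steps by one identity. We charge for $m$ extra requests for the last dataset. Whether that dataset is stored or deleted, what remains is an objective of the same form with one dataset fewer. Taking minima gives a two-term recurrence in the input costs themselves.

The ideas behind this are classical. In lot sizing, $m$ is the inventory level, and our two cases correspond to the rule that a period is supplied by production or by inventory, but not both [5,7]. Counting the datasets that depend on a given one also appears in dynamic programs for dataset versioning [8]. Unrolling our recurrence gives the Wagner–Whitin recurrence, so what we offer is a more direct derivation and not a new algorithmic technique. The proof uses none of the cited results.

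Section 2 states the problem. Section 3 introduces extra requests and proves the recurrence. Section 4 gives the algorithm and the main theorem, and Section 5 concludes.

## 2 The IDS Problem

We use the model of [3].

**Definition 1.** *A* **linear dataflow** *is a sequence of datasets $d_0,d_1,\dots,d_n$. The initial dataset $d_0$ is always available. For $1\le k\le n$, storing $d_k$ costs $x_k$, and computing $d_k$ from $d_{k-1}$ costs $y_k$. A* **strategy** *is the set $S\subseteq\{1,\dots,n\}$ of indices of the datasets chosen for storage.*

**Definition 2.** *Given $S$, let $i$ be the largest index in $S\cup\{0\}$ with $i\le k$. The* **recomputation cost** *of $d_k$ is $r_k=y_{i+1}+\dots+y_k$, which is $0$ when $i=k$. The* **total cost** *of $d_1,\dots,d_k$ is*

$$T_k=\sum_{j=1}^{k}g_j,\qquad\text{where}\quad g_j=\begin{cases}x_j,&j\in S,\\ r_j,&j\notin S.\end{cases}\tag{2-1}$$

Both $r_k$ and $T_k$ depend only on $S\cap\{1,\dots,k\}$, and $r_0=T_0=0$. The IDS problem is the following.

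**Input:** the costs $x_k$ and $y_k$ for $1\le k\le n$.

**Output:** a strategy $S$. The datasets $d_k$ with $k\in\{1,\dots,n\}\setminus S$ are deleted.

**Objective:** minimize $T_n$.

As in [3], an arithmetic operation or comparison takes unit time, and a number takes unit space. The costs may be arbitrary real numbers, and ties are allowed.

## 3 Extra-Request Model for the IDS Problem

### 3.1 Extra Requests

Suppose that the dataflow ends at $d_k$, and that $d_k$ is requested $m$ more times at a cost of $r_k$ each.

**Definition 3.** *For integers $0\le k\le n$ and $m\ge 0$, let*

$$f(k,m)=\min_{S\subseteq\{1,\dots,k\}}\,(T_k+m\,r_k).\tag{3-1}$$

Thus $f(0,m)=0$, and the IDS problem asks for a strategy attaining $f(n,0)$.

### 3.2 Proof of the Recurrence

A stored dataset answers its requests itself. A deleted dataset passes them to its predecessor, together with its own.

**Theorem 1.** *For a linear dataflow, $1\le k\le n$ and $m\ge0$,*

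$$f(k,m)=\min\{\,x_k+f(k-1,0),\ \ (m+1)y_k+f(k-1,m+1)\,\}.\tag{3-2}$$

*Proof.* If $k\in S$, then $g_k=x_k$ and $r_k=0$. Otherwise $g_k=r_k=y_k+r_{k-1}$. Since $T_k=T_{k-1}+g_k$, we have

$$T_k+m\,r_k=\begin{cases}x_k+T_{k-1},&k\in S,\\[2pt] (m+1)y_k+T_{k-1}+(m+1)\,r_{k-1},&k\notin S.\end{cases}\tag{3-3}$$

In either case $S\cap\{1,\dots,k-1\}$ is unrestricted, and minimizing over it gives the corresponding term of (3-2). $\square$

## 4 Algorithm for the IDS Problem Based on Extra Requests

Algorithm 1 evaluates (3-2), keeping $f(k,m)$ in $A[k+m]$ and a strategy attaining it in $L[k+m]$.

```
Algorithm 1. IDS algorithm based on extra requests
Input:  x_k and y_k for 1 ≤ k ≤ n.
Output: an optimal strategy and its cost.
1  For j = 0 to n:  A[j] ← 0;  L[j] ← ∅
2  For k = 1 to n
3      For j = k to n
4          A[j] ← A[j] + (j−k+1)·y_k                      // delete d_k
5          If A[k−1] + x_k < A[j]
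6              A[j] ← A[k−1] + x_k;  L[j] ← L[k−1] ∪ {k}  // store d_k
7  Return L[n] and A[n]
```

For example, let $x=(5,4,9,3)$ and $y=(1,2,2,2)$. After rounds $k=1,2,3,4$, the entries $A[k],\dots,A[4]$ are $(1,2,3,4)$, $(4,5,5)$, $(7,9)$ and $(10)$, respectively. The output is $S=\{2,4\}$, of cost $1+4+2+3=10$.

**Theorem 2.** *With unit-cost arithmetic, Algorithm 1 solves the IDS problem for every linear dataflow, and can be implemented in $O(n^2)$ time and $O(n)$ space.*

*Proof.* We claim that after round $k$, for $k\le j\le n$, we have $A[j]=f(k,j-k)$ and $L[j]\subseteq\{1,\dots,k\}$ attains this value. Line 1 gives the claim for $k=0$. In round $k\ge1$, put $m=j-k$. By induction, the algorithm reads $A[k-1]=f(k-1,0)$ and $A[j]=f(k-1,m+1)$. Lines 4–6 therefore compute (3-2), and (3-3) shows that the resulting $L[j]$ attains it. The case $k=j=n$ proves correctness.

The set $L[k-1]$ never changes after round $k-1$. Hence line 6 need only record the index $k$, as a name for $L[k-1]\cup\{k\}$, and line 7 recovers $L[n]$ by following at most $n$ decreasing indices. Each of the $n(n+1)/2$ iterations then takes constant time, and the two arrays hold $O(n)$ numbers. $\square$

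In particular, the $O(n^3)$ time and $O(n^2)$ space bounds of [3] hold. For those bounds the recording of indices is unnecessary, since line 6 can simply copy the set in $O(n)$ time.

## 5 Conclusions

We proved the theorem of Cheng, Zhu and Zhu by minimizing $T_k+m\,r_k$ in place of $T_k$. Identity (3-3) shows that this objective keeps its form when the last dataset is removed. It takes the place of the dominance relations and pruning theorems of [3], and of the encoding, weights and weight evaluation in the segment argument.
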